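# A Short Proof of the Parity Characterization of Strict Information Privacy for Randomized Response Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a randomized response procedure with finitely many true categories and responses, and a function $h$ with $p\le h(p)\le 1$. Chai and Nayak proved that the procedure never raises a prior probability $p\in(0,1)$ above $h(p)$, for any prior and any property of a respondent, if and only if the parity of its transition probability matrix is at most an explicit number $B(h)$. We obtain both directions of this theorem from one identity, without auxiliary lemmas. No regularity of $h$ is assumed, and zero transition probabilities and $B(h)=\infty$ are allowed. We also give a short proof of their description of the admissible procedures, among those with no zero or proportional rows and with parity at most a given $\gamma\in(1,\infty)$.

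**Key words and Phrases:** Admissibility; Bayes factor; parity; privacy breach; transition probability matrix; two-point prior.

## 1. Introduction

Surveys on sensitive matters must assure respondents that their answers will not reveal much about them. In the randomized response (RR) approach, which began with Warner (1965), each respondent reports a randomly altered value. A designer then needs to know which randomizations deliver a promised level of privacy. Chai and Nayak (2017, 2018) settled this for a general class of promises stated through an intruder's prior and posterior probabilities. The purpose of this paper is to simplify the proof of their theorem. Our comparisons with their proofs, and the result numbers we quote, refer to the 2017 report.

Let the true value $X$ lie in $\mathcal S_X=\{c_1,\dots,c_k\}$, $k\ge2$, and the response $Z$ in $\{d_1,\dots,d_m\}$. We identify an RR procedure with its transition probability matrix (TPM) $P=((p_{ij}))$, where $p_{ij}=P(Z=d_i\mid X=c_j)$. Thus a TPM is a nonnegative matrix whose columns add to 1. An intruder has a prior $\alpha=(\alpha_1,\dots,\alpha_k)'$, which can be any probability vector. For a property $Q\subseteq\mathcal S_X$, the prior and posterior probabilities are

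$$
P_\alpha(Q)=\sum_{j:c_j\in Q}\alpha_j,\qquad
P_\alpha(Q\mid d_i)=\frac{\sum_{j:c_j\in Q}\alpha_jp_{ij}}{\sum_{j=1}^k\alpha_jp_{ij}} .
$$

Conditions on posterior probabilities are imposed only when the denominator $P_\alpha(Z=d_i)$ is positive.

**Definition 1.1.** (Nayak et al., 2015) *The parity of $P$ is $\eta(P)=\max_{i,j,l}\,p_{ij}/p_{il}$, where $0/0=1$ and $a/0=\infty$ for $a>0$.*

For $0<\rho_1<\rho_2<1$, the $\rho_1$-to-$\rho_2$ privacy of Evfimievski et al. (2003) forbids any probability to move from below $\rho_1$ to above $\rho_2$, or the reverse. They showed that a bound on the ratios $p_{ij}/p_{il}$ is sufficient for it. For $\beta>1$, the $\beta$-factor privacy of Nayak et al. (2015) confines every posterior probability to $[P_\alpha(Q)/\beta,\ \beta P_\alpha(Q)]$, and they showed that it is equivalent to $\eta(P)\le\beta$. Chai and Nayak's Theorem 3.1 extends both results to an arbitrary breach boundary $h$.

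Our proof draws on two known ideas. One is that the Bayes factor of a property is a ratio of averages of entries in a row of $P$, which underlies the argument of Evfimievski et al. (2003). The other is to test a procedure against priors supported on two points, as in the work of Kifer and Machanavajjhala (2014) on the odds interpretation of differential privacy. A related minimization over prior probabilities is used by Kazan and Reiter (2024) to choose a privacy budget. Our contribution is to combine the two ideas in a single identity that gives sufficiency and necessity together.

Section 2 states the criterion, and Section 3 proves the characterization. Section 4 treats admissibility, the other principal result of Chai and Nayak. Section 5 contains closing remarks, and two short proofs are placed in the Appendix. None of the cited results is used in our proofs.

## 2. The Privacy Criterion

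Throughout, $h:[0,1]\to[0,1]$ is any function with $h(p)\ge p$ for all $p$. It need not be monotone or continuous.

**Definition 2.1.** (Chai and Nayak, 2017) *A procedure $P$ provides canonical strict information privacy with respect to $h$ ($h$-CSIP) if*

$$
P_\alpha(Q\mid d_i)\le h(P_\alpha(Q)) \tag{2.1}
$$

*for all $i$, $\alpha$ and $Q$ with $0<P_\alpha(Q)<1$.*

The privacy demand of $h$ is measured by

$$
B(h)=\inf_{0<p<1}\frac{(1-p)\,h(p)}{p\,(1-h(p))}, \tag{2.2}
$$

where the fraction is $\infty$ if $h(p)=1$. The fraction is always at least 1, since $h(p)\ge p$.

The criterion also has a two-sided form. Given functions with $0\le h_l(p)\le p\le h_u(p)\le1$, a procedure provides $(h_l,h_u)$-*strict information privacy* (SIP) if $h_l(P_\alpha(Q))\le P_\alpha(Q\mid d_i)\le h_u(P_\alpha(Q))$ for all $i$, $\alpha$ and $Q$.

## 3. Characterization of Strict Information Privacy

Once denominators are cleared, the margin by which (2.1) holds is an average of margins for two-point priors. The theorem can be read off from this fact.

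**Theorem 3.1.** (Chai and Nayak, 2017) *Let $P$ be any $m\times k$ TPM and $h$ any function as in Section 2. Then $P$ provides $h$-CSIP if and only if $\eta(P)\le B(h)$.*

*Proof.* Cross-multiplied, the condition $\eta(P)\le B(h)$ says that

$$
\Delta_{ijl}(p):=(1-p)\,h(p)\,p_{il}-p\,(1-h(p))\,p_{ij}\ \ge\ 0
\quad\text{for all } i,\ j\ne l,\ 0<p<1. \tag{3.1}
$$

Take any $i$, $\alpha$ and $Q$ with $p=P_\alpha(Q)\in(0,1)$, and put $u=\sum_{c_j\in Q}\alpha_jp_{ij}$ and $v=\sum_{c_l\notin Q}\alpha_lp_{il}$. The posterior probability is $u/(u+v)$, so (2.1) says that the left side of

$$
h(p)\,v-(1-h(p))\,u=\sum_{c_j\in Q}\ \sum_{c_l\notin Q}\frac{\alpha_j}{p}\cdot\frac{\alpha_l}{1-p}\ \Delta_{ijl}(p) \tag{3.2}
$$

is nonnegative. Identity (3.2) holds because the weights $\alpha_j/p$ add to 1, as do the weights $\alpha_l/(1-p)$.

If (3.1) holds, the right side of (3.2) is always nonnegative. Conversely, each $\Delta_{ijl}(p)$ is itself a value of the right side: take $\alpha_j=p$, $\alpha_l=1-p$ and any $Q$ containing $c_j$ but not $c_l$. □

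**Remark 3.1.** The two rewritings in the proof agree with the conventions for zeros. If $u+v=0$, then (2.1) imposes nothing and the left side of (3.2) is 0. Next, compare $\Delta_{ijl}(p)\ge0$ with the statement that $p_{ij}/p_{il}$ is at most the fraction in (2.2). Both are true if $h(p)=1$ or $j=l$. If $h(p)<1$ and $p_{il}=0$, both say that $p_{ij}=0$. Otherwise, one is the other multiplied by the positive number $p(1-h(p))p_{il}$.

**Remark 3.2.** The original proof first reduces to properties consisting of one category, by moving prior mass to a most likely element of $Q$ (Lemma 3.2 of the report). It then reparametrizes the prior, minimizes over a simplex, and shows that the entries of $P$ are positive (Lemma 3.3). None of these steps is needed above.

The shortest other proof we know is assembled from the earlier ideas credited in Section 1. It selects the largest entry of a row inside $Q$ and the smallest outside $Q$, bounds the Bayes factor by their ratio, and converts odds back to probabilities. A second computation with a two-point prior gives the converse, and both parts must allow for infinite odds. In (3.2), no extreme entries are selected, every quantity is finite, and the converse requires no second computation. The saving over this second argument is naturally smaller than the saving over the original one.

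The two-sided theorem and the earlier criteria follow by taking complements and evaluating (2.2). The calculations are in the Appendix.

**Corollary 3.1.** *Let $P$ be any $m\times k$ TPM.*

*(a) $P$ provides $(h_l,h_u)$-SIP if and only if $\eta(P)\le B(h)$, where $h(p)=\min\{h_u(p),\,1-h_l(1-p)\}$.*

*(b) $P$ provides $\rho_1$-to-$\rho_2$ privacy if and only if $\eta(P)\le \rho_2(1-\rho_1)/[\rho_1(1-\rho_2)]$.*

*(c) $P$ provides $\beta$-factor privacy if and only if $\eta(P)\le\beta$.*

## 4. Comparison of Data Utility

Fix $1<\gamma<\infty$. Let $\mathcal C_\gamma$ be the class of TPMs with $k$ columns, at least two rows, no zero row, no two proportional rows, and parity at most $\gamma$. All entries of such matrices are positive. Let $\mathcal C_\gamma^0$ be the subclass in which every row takes exactly two values, whose ratio is $\gamma$. We write $\vec a_i$ and $\vec p_u$ for rows of $A$ and $P$.

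**Definition 4.1.** (Blackwell, 1953; Chai and Nayak, 2017) *Write $P\succeq A$ if $A=CP$ for some TPM $C$. Call $A$ and $P$ equivalent if $P\succeq A$ and $A\succeq P$. Call $A\in\mathcal C_\gamma$ admissible if every $P\in\mathcal C_\gamma$ with $P\succeq A$ is equivalent to $A$.*

Chai and Nayak's Theorems 4.2 and 4.3 identify the admissible procedures as $\mathcal C^0_\gamma$. Nam et al. (2026) rederive this from the extreme rays of a polyhedral cone, and Fernandes et al. (2022) give a related geometric treatment. The decomposition in part (b) below is the staircase decomposition of Kairouz et al. (2016); see also the factorization of Amorino and Gloter (2025). Part (a) is Chai and Nayak's equality argument. We claim no new ingredient here. The economy comes from applying (a) in both directions, which removes the separate perturbation, deletion and splitting arguments in Lemmas 4.2–4.4 of the report.

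**Lemma 4.1.** *Let $A=CP$, where all three are TPMs and neither $A$ nor $P$ has zero or proportional rows. If $\vec p_u$ is proportional to $\vec a_i$ whenever $c_{iu}>0$, then $C$ is a permutation matrix.*

*Proof.* Two positive entries in a row of $C$ would make two rows of $P$ proportional. Two in a column would do the same for $A$. No row of $C$ vanishes, since no row of $A$ does, and each column of $C$ adds to 1. So each row and each column of $C$ has exactly one nonzero entry, and that entry is 1. □

**Theorem 4.1.** *Let $k\ge2$ and $1<\gamma<\infty$.*

*(a) If $A\in\mathcal C_\gamma^0$, $P\in\mathcal C_\gamma$ and $P\succeq A$, then $P$ is a row permutation of $A$.*

*(b) For each $A\in\mathcal C_\gamma$, there is a $P\in\mathcal C_\gamma^0$ with $P\succeq A$.*

*(c) A procedure $A\in\mathcal C_\gamma$ is admissible if and only if $A\in\mathcal C_\gamma^0$.*

*Proof.* (a) Write $A=CP$. If $a_{ij}$ is a larger and $a_{il}$ a smaller entry of $\vec a_i$, then

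$$
0=\gamma a_{il}-a_{ij}=\sum_u c_{iu}(\gamma p_{ul}-p_{uj}),
$$

and every term is nonnegative. Hence $c_{iu}>0$ forces $p_{uj}=\gamma p_{ul}$ for all such pairs $(j,l)$, so that $\vec p_u$ is proportional to $\vec a_i$. Lemma 4.1 now applies.

(b) For $S\subseteq\{1,\dots,k\}$, let $\vec s_S$ have entries $\gamma$ on $S$ and 1 elsewhere. If $t$ is the smallest entry of $\vec a_i$, then $\vec a_i$ lies in the cube $[t,\gamma t]^k$ and is a convex combination of its vertices $t\vec s_S$. The two constant vertices are positive multiples of $\sum_j\vec s_{\{j\}}$. Therefore

$$
\vec a_i=\sum_S w_{iS}\,\vec s_S,\qquad w_{iS}\ge0,
$$

with $S$ ranging over nonempty proper subsets. For each $S$ with $w_S:=\sum_iw_{iS}>0$, give $P$ the row $w_S\vec s_S$ and put $c_{iS}=w_{iS}/w_S$. Then $C$ is a TPM and $A=CP$. The rows of $P$ have the same sum as those of $A$, namely $(1,\dots,1)$, so $P$ is a TPM. Its rows are pairwise nonproportional, and there are at least two because none is constant. Thus $P\in\mathcal C_\gamma^0$.

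(c) Members of $\mathcal C_\gamma^0$ are admissible by (a). If $A$ is admissible, the procedure $P$ given by (b) satisfies $A\succeq P$. By (a), with the roles exchanged, $A$ is a row permutation of $P$ and so lies in $\mathcal C_\gamma^0$. □

The report also describes equivalence, in its Theorem 4.1, using irreducible matrices and diagonal dominance. The triangle inequality is enough, as the Appendix shows. This is an instance of the familiar comparison of experiments by convex functions (Blackwell, 1953; McIver et al., 2014).

**Theorem 4.2.** *Two TPMs with $k$ columns and no zero or proportional rows are equivalent if and only if one is a row permutation of the other.*

## 5. Discussion

Identity (3.2) explains why parity is the only feature of a procedure that matters for strict information privacy. At a fixed prior probability $p$, the requirement is linear in the prior. Every such prior is a mixture of two-point priors with the same $p$, and a two-point prior compares just two entries of a row.

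The proof never passes from one property to another, so it also applies when only a family $\mathcal Q$ of properties is protected, a variant suggested at the end of the report. The same argument shows that (2.1) holds for all responses, all priors and all $Q\in\mathcal Q$ with $0<P_\alpha(Q)<1$ if and only if $p_{ij}/p_{il}\le B(h)$ for every $i$ and every pair with $c_j\in Q$ and $c_l\notin Q$ for some $Q\in\mathcal Q$. It remains important that all priors are allowed, since necessity uses the two-point ones.

## 6. Appendix: Proofs

**Proof of Corollary 3.1.** (a) If $P_\alpha(Q)$ is 0 or 1, the posterior probability equals it and both bounds hold. Put $g(p)=1-h_l(1-p)$, so that $p\le g(p)\le1$. The lower bound for $Q$ is the same as $P_\alpha(Q^c\mid d_i)\le g(P_\alpha(Q^c))$. So $(h_l,h_u)$-SIP is $h$-CSIP with $h=\min\{h_u,g\}$, and Theorem 3.1 applies. Since $x/(1-x)$ is increasing, we also have $B(h)=\min\{B(h_u),B(g)\}$.

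(b) Here $h_u(p)=\rho_2$ for $p<\rho_1$ and $g(p)=1-\rho_1$ for $p<1-\rho_2$, and both functions equal 1 elsewhere. As $(1-p)/p$ is decreasing, both $B(h_u)$ and $B(g)$ equal $\rho_2(1-\rho_1)/[\rho_1(1-\rho_2)]$.

(c) Here $h_u(p)=\min\{\beta p,1\}$ and $g(p)=1-(1-p)/\beta$. Thus

$$
B(h_u)=\inf_{0<p<1/\beta}\frac{\beta(1-p)}{1-\beta p}=\beta,\qquad
B(g)=\inf_{0<p<1}\frac{\beta-1+p}{p}=\beta. \qquad\square
$$

**Proof of Theorem 4.2.** Permutation matrices and their inverses are TPMs, which gives the "if" part. For the converse, let $N(P)=\sum_u\|\vec p_u\|$, with the Euclidean norm. If $A=CP$ for a TPM $C$, then

$$
N(A)=\sum_i\Big\|\sum_uc_{iu}\vec p_u\Big\|\le\sum_i\sum_uc_{iu}\|\vec p_u\|=N(P).
$$

If also $A\succeq P$, then $N(P)\le N(A)$, so the triangle inequality is an equality for each $i$. Every nonzero summand $c_{iu}\vec p_u$ is then a positive multiple of the sum $\vec a_i$. By Lemma 4.1, $C$ is a permutation matrix. □
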